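\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\poly}{\ensuremath{\mathrm{poly}}}
\newcommand{\walk}{\texttt{\textup{Walk}}}
\newcommand{\gsb}{\texttt{\textup{G-searchball}}}
\newcommand{\E}{\ensuremath{\mathbf{E}}}

\begin{document}
\pagestyle{headings}

\title{How Far a Skewed Hamming Distance\\ Can Speed Up Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Scheder~\cite{Scheder10} sped up deterministic local search for
  $(d,k)$-CSP by letting variables change their color only along the
  edges of a graph. He asked which graph is best for Sch\"oning's
  random walk, and guessed that none beats the complete graph. We
  prove this guess for walks of subexponential length. For every
  directed, weighted graph we construct satisfiable formulas on $n$
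  variables on which a walk of $T$ steps succeeds with probability at
  most $T^{O(1)}\left(\frac{k}{d(k-1)}\right)^n$, however the violated
  constraints are selected. For strongly connected graphs and
  $(d,k)\neq(2,2)$, we determine the exact base of the worst-case
  success probability. A connected undirected graph on $d\geq 3$
  colors matches Sch\"oning's bound for all $k$ if and only if it is
  walk-regular. For adversarially selected constraints we prove two
  further results. Sch\"oning's base cannot be improved by a walk of
  subexponential length that reads its colors from an arbitrary
  formula-independent table. In Scheder's deterministic algorithm, the
  directed cycle is optimal among all graphs, vertex-transitive or
  not.
\end{abstract}

\section{Introduction}

An instance of $(d,k)$-CSP has $n$ variables, each of which is to
receive a {\em color} from $[d]=\{1,\dots,d\}$. The instance, or {\em
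  formula}, is a list of {\em constraints}, and each constraint is a
disjunction of at most $k$ {\em literals} $(x\neq c)$ on distinct
variables. The task is to find an assignment $\alpha\in[d]^n$ that
violates no constraint. Throughout the paper, $d\geq 2$ and $k\geq 2$
are fixed.\\

Sch\"oning's algorithm~\cite{Schoening99} guesses an assignment and
then repeatedly gives a new random color to a random variable of a
violated constraint. On a satisfiable formula, a short run succeeds
with probability at least $(k/(d(k-1)))^n/\poly(n)$. Dantsin et
al.~\cite{Dantsin02} replaced the guess by a covering code and the
walk by a recursive search, which results in a slower, deterministic
algorithm. Scheder~\cite{Scheder10} recovered most of the loss. He
fixed a graph $G$ on the colors and permitted only those color changes
that follow an edge of $G$. For the directed cycle, the base of the
running time drops to $\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}$, and he
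showed that no vertex-transitive graph does better. For the random
walk, in contrast, he found that the directed cycle and the complete
graph $K_d$ give the same bound. His main open problem asks which
graph maximizes the success probability of the walk, and his guess was
that no graph improves on $K_d$.\\

We solve this problem. The graph may be directed and weighted, and the
initial colors may be biased. With every such walk we associate a
number $\sigma$, defined in terms of hitting times in $G$. We
construct formulas on which $T$ steps succeed with probability at most
$T^{O(1)}\sigma^n$, even if the rule that selects the violated
constraints knows the solution. If $G$ is strongly connected and
$(d,k)\neq(2,2)$, then conversely $O(n)$ steps succeed with
probability at least $\sigma^n/2$, for every satisfiable formula and
every rule (Theorem~\ref{thm-exact}). We then prove that
$$
\sigma\leq\frac{k}{d(k-1)}
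$$
always holds (Theorem~\ref{thm-optimal}). So no graph improves
Sch\"oning's base, for any walk length $T=2^{o(n)}$.

The tie that Scheder observed has a general explanation. With a
uniform start and $d\geq3$, every strongly connected vertex-transitive
graph attains the bound. A connected undirected graph attains it for
all $k$ exactly if it is {\em walk-regular}~\cite{GodsilMcKay80},
that is, if for each $t$ all vertices lie on the same number of closed
walks of length $t$. Irregular graphs lose an exponential factor.\\

A graph is a memoryless way of choosing the next color, and one may
hope to gain by remembering which colors a variable has tried, or how
often it has been picked. Our second result rules this out when
the constraints are selected adversarially, as they are in
Sch\"oning's analysis. Give each variable an arbitrary sequence of
colors, together with weights between $1$ and $T$ that bias the choice
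of the literal. The sequences may be random and correlated, as long as
they do not depend on the formula. For $T=2^{o(n)}$, the worst-case
success probability is still at most $(k/(d(k-1)))^n2^{o(n)}$
(Theorem~\ref{thm-table}).

Our third result concerns the deterministic algorithm, again with
adversarially selected constraints. We remove the assumption of
vertex-transitivity from Scheder's optimality theorem, and we let each
ball of the covering have its own radius (Theorem~\ref{thm-det}). The
following table shows some worst-case running times, rounded and
without polynomial factors. The walks start uniformly and are
restarted after $O(n)$ steps.

\begin{center}
\begin{tabular}{c||c|c|c}
  $(d,k)$ & \ walk, best graph\ \ & \ walk, star\ \ &
  \ deterministic, best graph\ \\ \hline
  $(3,3)$ & $2^n$     & $2.325^n$ & $2.077^n$ \\ \hline
  $(4,3)$ & $2.667^n$ & $3.247^n$ & $2.7^n$   \\ \hline
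  $(5,4)$ & $3.75^n$  & $4.446^n$ & $3.754^n$
\end{tabular}
\end{center}

The closest earlier work is the appendix of~\cite{Scheder10}, which
sketches the guarantee for the directed cycle and refers to
Giurgiu~\cite{Giurgiu09} for details. Our parameter $\lambda$
generalizes the one used there. It is folklore that Sch\"oning's
analysis for $K_d$ is tight against an adversary. The original
algorithm is studied in detail in~\cite{Giurgiu09,Moser13}, and we
claim no priority for tightness in that special case. Formulas on
which the boolean walk is slow go back to
Papadimitriou~\cite{Papadimitriou91}. Further examples are the
implication chains of Wei and Selman~\cite{WeiSelman02}, random
formulas~\cite{CHH17}, and the formulas of Gao, He and
Jiang~\cite{GHJ26}, whose analysis also uses a product potential. Our
hard formulas are built on an implication chain. The new point is that
a chain of logarithmic length, with a potential that varies along it,
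pins down the exact base for every graph.\\

Other methods do go further. Moser and Scheder~\cite{MoserScheder11}
came arbitrarily close to the base $d(k-1)/k$ deterministically, by
changing the way a ball is searched. Theorem~\ref{thm-det} shows that
a change of graph could not have achieved this. Hertli et
al.~\cite{Hertli16} extended the PPSZ algorithm to $(d,k)$-CSP, and
subexponential algorithms for $3$-SAT have recently been announced
(see~\cite{KKN26} for references). Our bounds are unconditional
statements about local search and do not depend on the complexity of
the problem itself.

\subsection*{Organization of this paper}

Section~\ref{sec-walk} defines the walk and the number $\sigma$.
Section~\ref{sec-exact} shows that $\sigma$ governs the success
probability, and Section~\ref{sec-optimal} maximizes $\sigma$.
Section~\ref{sec-table} deals with walks that have memory, and
Section~\ref{sec-det} with the deterministic algorithm. The last two
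can be read independently of the others.

\section{The Algorithm $\walk$ and Its Hitting Times}
\label{sec-walk}

Let $P$ be a stochastic $d\times d$ matrix and $\pi$ a distribution on
$[d]$. Scheder's walk on a graph $G$ is the special case of
Algorithm~\ref{alg-walk} in which $\pi$ is uniform and $P(c,\cdot)$ is
uniform on the out-neighbors of $c$. (A color without out-neighbors
gets a loop.)

\begin{algorithm}
\caption{\walk(formula $F$, matrix $P$, distribution $\pi$, length $T$)}
\label{alg-walk}
\begin{algorithmic}[1]
  \STATE draw $\alpha(x)$ from $\pi$, independently for each variable $x$
  \FOR{$t=1,\dots,T$}
  \IF{$\alpha$ satisfies $F$} \RETURN $\alpha$
  \ENDIF
  \STATE $C\leftarrow$ a violated constraint, chosen by the selection rule
  \STATE pick a literal $(x\neq c)$ of $C$ uniformly at random
  \STATE draw the new color $\alpha(x)$ from $P(c,\cdot)$
  \ENDFOR
  \RETURN $\alpha$
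\end{algorithmic}
\end{algorithm}

The run {\em succeeds} if the returned assignment satisfies $F$. A {\em
  selection rule} may be randomized and may depend in any way on $F$
and on the past of the run. It does not see future random choices.
Given a satisfying assignment $\beta$, we call a variable $x$ {\em
  correct} if $\alpha(x)=\beta(x)$, and {\em wrong} otherwise. Every
violated constraint contains a wrong variable.

\subsection*{Hitting Times}

For a general graph, the distance to $\beta$ does not carry enough
information, so we work with generating functions of hitting times.
Start the Markov chain $P$ in $c$, and let $\tau_b\geq0$ be the time of
its first visit to $b$. For $0<z\leq1$ define
$$
h_b(c;z):=\sum_{t\geq0}\Pr\nolimits_c[\tau_b=t]\,z^t\ ,\qquad
f_b(z):=\sum_{c}P(b,c)\,h_b(c;z)\ .
$$
Thus $h_b(b;z)=1$, and $zf_b(z)$ is the generating function of the
return time to $b$. Conditioning on the first move of the chain gives
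\begin{equation}
\sum_{c'}P(c,c')\,h_b(c';z)=h_b(c;z)\cdot
\begin{cases} 1/z & \text{if } c\neq b\ ,\\ f_b(z) & \text{if } c=b\ .\end{cases}
\label{eq-step}
\end{equation}
The worst constraints will turn out to have one wrong and $k-1$
correct variables, which leads us to
$$
\varphi_b(z):=\frac1z+(k-1)f_b(z)\ .
$$
The power series $f_b$ has nonnegative coefficients with sum at most
$1$. Hence $\varphi_b$ is continuous on $(0,1]$, we have
$\varphi_b(z)>k$ for $z<1/k$ and $\varphi_b(1)\leq k$, and
$\varphi_b''\geq2$ on $(0,1)$. Let $\lambda_b\in[1/k,1]$ be the
smallest positive solution of $\varphi_b(z)=k$. Our two parameters are
\begin{equation}
\lambda:=\min_b\lambda_b\ ,\qquad
\sigma:=\min_b\sigma_b\ ,\quad\text{where }\
\sigma_b:=\sum_c\pi(c)\,h_b(c;\lambda)\ .
\label{eq-sigma}
\end{equation}
The two minima may be attained at different colors. For the directed
cycle, $f_b(z)=z^{d-1}$, and $\varphi_b(\lambda)=k$ becomes the
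equation $\lambda=\frac1k+\frac{k-1}{k}\lambda^d$ of~\cite{Scheder10}.

\begin{lemma}
  \label{lem-convex}
  \begin{enumerate}
  \item[(i)] For all $b$ and all $0<z\leq\lambda$ we have
    $\varphi_b(z)\geq k$.
  \item[(ii)] If $\lambda<1$, then
    $\varphi_b'(\lambda)\leq-(1-\lambda)$ for all $b$.
  \item[(iii)] If $\lambda_a=\lambda$, then $\varphi_a(z)\leq
    k-(z-\lambda)(1-z)$ for all $z\in[\lambda,1]$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (i) holds because $\lambda\leq\lambda_b$ and $\lambda_b$ is the
  smallest solution. For (ii), use $\varphi_b''\geq2$ to get
  $$
  k\geq\varphi_b(1)\geq
  \varphi_b(\lambda)+\varphi_b'(\lambda)(1-\lambda)+(1-\lambda)^2\ ,
  $$
  and apply (i). For (iii), the function
  $\varphi_a(z)+(z-\lambda)(1-z)$ is convex on $[\lambda,1]$ and is at
  most $k$ at both ends. \qed
\end{proof}

For $0<z<1$, consider the stochastic matrix
$$
R_z:=(1-z)\sum_{t\geq0}z^tP^t=(1-z)(I-zP)^{-1}\ .
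$$
Splitting a trajectory of the chain at its visits to $b$ shows that
\begin{equation}
R_z(c,b)=h_b(c;z)\,R_z(b,b)\ ,\qquad
R_z(b,b)=\frac{1-z}{1-zf_b(z)}\ .
\label{eq-resolvent}
\end{equation}
After clearing denominators in the second identity, we find
\begin{equation}
\varphi_b(z)\geq k\quad\Longleftrightarrow\quad R_z(b,b)\geq\frac{k-1}{k}\ ,
\label{eq-diagonal}
\end{equation}
and equality on one side is equivalent to equality on the other.

\begin{lemma}
  \label{lem-nondegenerate}
  If $P$ is irreducible and $(d,k)\neq(2,2)$, then $\lambda<1$.
\end{lemma}
\begin{proof}
  Suppose $\lambda=1$. Then $R_z(b,b)\geq(k-1)/k$ for all $b$ and all
  $z<1$. As $z\to1$, the entry $R_z(b,b)$ tends to the stationary
  probability of $b$. Summing over $b$ gives $1\geq d(k-1)/k$, which
  forces $d=k=2$. \qed
\end{proof}

\section{The Success Probability of $\walk$}
\label{sec-exact}

In this section, constants may depend on $k$, $P$ and $\pi$, but not
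on $n$, $T$, the formula or the selection rule.

\subsection{A Guarantee for All Formulas}

\begin{lemma}
  \label{lem-lower}
  If $\lambda<1$, there is a constant $K_1$ such that for $T\geq
  K_1n$, the algorithm $\walk$ succeeds with probability at least
  $\sigma^n/2$, on every satisfiable formula and under every selection
  rule.
\end{lemma}
\begin{proof}
  Fix a satisfying assignment $\beta$. Write $h_x(c)$ for
  $h_{\beta(x)}(c;\lambda)$, and $h_x'(c)$ for the derivative of
  $h_{\beta(x)}(c;z)$ at $z=\lambda$. We use the potential
  $$
  \Phi(\alpha):=\prod_xh_x(\alpha(x))\in[0,1]\ .
  $$
  Suppose the rule selects a constraint $C$ with $j\leq k$ variables.
  Put $r_x(z):=1/z$ if $x$ is wrong, and $r_x(z):=f_{\beta(x)}(z)$ if
  $x$ is correct. By~(\ref{eq-step}), the step multiplies $\Phi$ in
  expectation by $M:=\frac1j\sum_{x\in C}r_x(\lambda)$. We claim that
  \begin{equation}
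  1\leq M\leq\frac1\lambda
  \qquad\text{and}\qquad
  \sum_{x\in C}r_x'(\lambda)\leq-(1-\lambda)\ .
  \label{eq-M}
  \end{equation}
  A wrong variable has $r_x(\lambda)-1=1/\lambda-1$ and
  $r_x'(\lambda)=-1/\lambda^2$. By Lemma~\ref{lem-convex}(i) and (ii),
  a correct variable has
  $$
  0\geq r_x(\lambda)-1\geq-\frac{1/\lambda-1}{k-1}\ ,\qquad
  0\leq r_x'(\lambda)\leq\frac{1/\lambda^2-(1-\lambda)}{k-1}\ .
  $$
  Since $C$ has at least one wrong variable and at most $k-1$ correct
  ones, (\ref{eq-M}) follows.

  Now fix an initial assignment $\alpha_0$ with $\Phi(\alpha_0)>0$. We
  define a {\em tilted} walk, in the manner of Doob's $h$-transform.
  It uses the same selection rule and also stops at a satisfying
  assignment, but the probability of each move from $\alpha$ to
  $\alpha'$ is multiplied by $\Phi(\alpha')/(M\Phi(\alpha))$. The new
  probabilities sum to $1$, and $\Phi$ stays positive. We measure the
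  progress of the tilted walk by
  $$
  \Psi(\alpha):=\sum_x\frac{h_x'(\alpha(x))}{h_x(\alpha(x))}\ .
  $$
  There is a constant $B$ with $0\leq\Psi(\alpha)\leq Bn$ whenever
  $\Phi(\alpha)>0$. Let $x\in C$ and $c=\alpha(x)$.
  Divide~(\ref{eq-step}) by $h_{\beta(x)}(c;z)$ and differentiate at
  $z=\lambda$. This gives
  $$
  \sum_{c'}P(c,c')\frac{h_x(c')}{h_x(c)}
  \left(\frac{h_x'(c')}{h_x(c')}-\frac{h_x'(c)}{h_x(c)}\right)
  =r_x'(\lambda)\ .
  $$
  Here the sum is over those $c'$ with $h_x(c')>0$; for the other
  colors, $h_{\beta(x)}(c';z)$ vanishes identically. So the expected
  change of $\Psi$ in a tilted step is
  $$
  \frac{1}{jM}\sum_{x\in C}r_x'(\lambda)\leq-\frac{\lambda(1-\lambda)}{k}\ ,
  $$
  by~(\ref{eq-M}). As $\Psi$ is nonnegative, the tilted walk stops
  after an expected number of at most $Bkn/(\lambda(1-\lambda))$
  steps. Let $K_1:=2Bk/(\lambda(1-\lambda))$. By Markov's inequality,
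  the tilted walk succeeds within $T$ steps with probability at least
  $1/2$.

  Consider a successful run from $\alpha_0$ to some $\alpha^*$. Its
  true probability equals its tilted probability times
  $\Phi(\alpha_0)/\Phi(\alpha^*)$ times the product of the factors $M$
  along the run. This is at least $\Phi(\alpha_0)$ times the tilted
  probability. Hence $\walk$ succeeds from $\alpha_0$ with probability
  at least $\Phi(\alpha_0)/2$. Finally,
  $\E[\Phi(\alpha_0)]=\prod_x\sigma_{\beta(x)}\geq\sigma^n$. \qed
\end{proof}

\subsection{Layered Formulas}

Fix colors $a$ and $b$ with $\lambda_a=\lambda$ and $\sigma_b=\sigma$.
The proof above loses nothing in a step whose constraint has one wrong
variable and $k-1$ correct variables of color $a$. We would like to
offer the selection rule only such constraints, but then any
assignment that avoids $a$ would satisfy the formula. So a few unit
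constraints are needed, and we put them at the far end of a chain.

Split the variables into layers $L_1,\dots,L_m$. Each of the first
$m-1$ layers has $k-1$ variables, and $L_m$ contains all the others.
Let $\beta$ give color $b$ to $L_m$ and color $a$ to every other
layer. With $L_0:=\emptyset$, the {\em layered formula} consists of
the constraints
\begin{equation}
(x\neq c)\ \vee\bigvee_{y\in L_{i-1}}(y\neq a)
\qquad\text{for } 1\leq i\leq m,\ x\in L_i,\ c\neq\beta(x)\ .
\label{eq-layered}
\end{equation}
There are $(d-1)n$ of them, and induction over the layers shows that
$\beta$ is the only solution. In the potential, each layer will get
its own value of $z$. The values start near $1$, where unit
constraints are almost harmless, and descend to $\lambda$.

\begin{lemma}
  \label{lem-schedule}
  For every $T\geq2$ there are $m=O(\log T)$ and
  $z_1,\dots,z_m\in[\lambda,1]$ such that $z_m=\lambda$ and
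  $$
  \frac1{z_1}\leq1+\frac1T\ ,\qquad
  \frac1{z_i}+(k-1)f_a(z_{i-1})\leq k+\frac1T\quad(2\leq i\leq m)\ .
  $$
\end{lemma}
\begin{proof}
  Let $z_0:=1$, and for $i\geq1$ let
  $$
  \Delta_i:=\frac1T+(z_{i-1}-\lambda)(1-z_{i-1})\ ,\qquad
  z_i:=\max\{\lambda,\ z_{i-1}-\lambda^2\Delta_i\}\ .
  $$
  Let $m\geq1$ be the first index with $z_m=\lambda$. Since
  $z_iz_{i-1}\geq\lambda^2$, we have $1/z_i\leq1/z_{i-1}+\Delta_i$.
  For $i=1$ this is the first inequality. For $i\geq2$ it gives
  $1/z_i+(k-1)f_a(z_{i-1})\leq\varphi_a(z_{i-1})+\Delta_i$, which is at
  most $k+1/T$ by Lemma~\ref{lem-convex}(iii).

  It remains to bound $m$. Suppose $m>1$. Then $\lambda<1$ and
  $1-z_1=\lambda^2/T$. Put $\gamma:=\lambda^2(1-\lambda)/2$, and let
  $i<m$. If $z_{i-1}\geq(1+\lambda)/2$, then
  $1-z_i\geq(1+\gamma)(1-z_{i-1})$. Otherwise,
  $z_i-\lambda\leq(1-\gamma)(z_{i-1}-\lambda)$. So after $O(\log T)$
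  terms the sequence is within $\lambda^2/T$ of $\lambda$, and the
  next term equals $\lambda$. \qed
\end{proof}

\begin{lemma}
  \label{lem-upper}
  Let $T\geq2$, let $m$ be as in Lemma~\ref{lem-schedule}, and let
  $n>(k-1)(m-1)$. Under every selection rule, $\walk$ succeeds on the
  layered formula with probability at most
  $e\,\sigma^{\,n-(k-1)(m-1)}$.
\end{lemma}
\begin{proof}
  This time the potential is
  $$
  \Phi(\alpha):=\prod_{i=1}^m\prod_{x\in L_i}h_{\beta(x)}(\alpha(x);z_i)\ .
  $$
  If a constraint~(\ref{eq-layered}) is violated, then $x$ is wrong
  and all of $L_{i-1}$ is correct. By~(\ref{eq-step}), a step on this
  constraint multiplies $\Phi$ in expectation by $1/z_1$ if $i=1$, and
  by $\frac1k\left(1/z_i+(k-1)f_a(z_{i-1})\right)$ if $i\geq2$. Both
  factors are at most $1+1/T$. Therefore the expected potential of the
  returned assignment is at most $(1+1/T)^T<e$ times that of the
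  initial assignment. The latter is at most $\sigma^{|L_m|}$, because
  each variable of $L_m$ independently contributes $\sigma_b=\sigma$,
  and all other factors are at most $1$. A successful run returns
  $\beta$, and $\Phi(\beta)=1$. The lemma follows from Markov's
  inequality. \qed
\end{proof}

Two cases are left over, and in both we use the unit constraints that
force every variable to $b$. If $\sigma=0$, no variable ever takes
color $b$, and the walk fails. If $\sigma>0$ and $n\leq(k-1)(m-1)$,
the expression in Lemma~\ref{lem-upper} exceeds $1$ and is trivially
an upper bound. Since $m=O(\log T)$, we arrive at the following
theorem.

\begin{theorem}
  \label{thm-exact}
  For all $k$, $P$ and $\pi$, there are constants $K_1$ and $K_2$ with
  the following properties.
  \begin{enumerate}
  \item[(i)] For all $n$ and $T\geq2$, there is a uniquely satisfiable
    $(d,k)$-CSP formula with $n$ variables and $(d-1)n$ constraints on
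    which $\walk$ succeeds with probability at most
    $T^{K_2}\sigma^n$, under every selection rule.
  \item[(ii)] Suppose $\lambda<1$, as is the case if $P$ is
    irreducible and $(d,k)\neq(2,2)$. Then for $T\geq K_1n$, $\walk$
    succeeds with probability at least $\sigma^n/2$, on every
    satisfiable $(d,k)$-CSP formula and under every selection rule.
  \end{enumerate}
\end{theorem}

In particular, if $\lambda<1$ and $K_1n\leq T\leq\poly(n)$, the best
and the worst selection rule have the same worst-case success
probability, up to a polynomial factor.

The upper bound does not rely on short constraints. Add $k-1$ dummy
variables, and replace each unit constraint by its $d^{k-1}$
extensions with one literal on every dummy variable. Now all
constraints have exactly $k$ literals. Leave the dummy variables out
of $\Phi$. Every solution still has $\Phi=1$, and a step on a new
constraint has expected factor $(1/z_1+k-1)/k\leq1+1/T$. So the proof
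of Lemma~\ref{lem-upper} still applies.

\section{Optimality of Walk-Regular Graphs}
\label{sec-optimal}

We can now answer Scheder's question by maximizing $\sigma$. The
reason that all graphs obey the same bound is that the rows of $R_z$
sum to $1$.

\begin{lemma}
  \label{lem-sum}
  For every color $c$, we have $\sum_bh_b(c;\lambda)\leq k/(k-1)$.
\end{lemma}
\begin{proof}
  Let $0<z<\lambda$. By (\ref{eq-resolvent}), (\ref{eq-diagonal}) and
  Lemma~\ref{lem-convex}(i),
  $$
  1=\sum_bR_z(c,b)=\sum_bh_b(c;z)R_z(b,b)\geq\frac{k-1}{k}\sum_bh_b(c;z)\ .
  $$
  Now let $z$ tend to $\lambda$. \qed
\end{proof}

\begin{theorem}
  \label{thm-optimal}
  For all $P$ and $\pi$,
  $$
  \sigma\leq\frac{k}{d(k-1)}\ .
  $$
  If $\lambda<1$, equality holds if and only if $R_\lambda$ has a
  constant diagonal and $\pi R_\lambda$ is the uniform distribution.
  For uniform $\pi$, the second condition says that $P$ is doubly
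  stochastic.
\end{theorem}
\begin{proof}
  Averaging Lemma~\ref{lem-sum} with respect to $\pi$ gives
  $d\sigma\leq\sum_b\sigma_b\leq k/(k-1)$. Now let $\lambda<1$. By
  (\ref{eq-resolvent}), we have $(\pi
  R_\lambda)(b)=\sigma_bR_\lambda(b,b)$, and these numbers sum to $1$.
  By (\ref{eq-diagonal}), the smallest diagonal entry of $R_\lambda$
  is exactly $(k-1)/k$. So $\sigma=k/(d(k-1))$ holds if and only if
  all diagonal entries equal $(k-1)/k$ and all $\sigma_b$ are equal.
  This is the stated condition. Finally, $\pi R_\lambda=\pi$ is
  equivalent to $(1-\lambda)\pi=\pi(I-\lambda P)$, that is, to $\pi
  P=\pi$. \qed
\end{proof}

Correlating the initial colors does not help either. Let the initial
assignment have any distribution that does not depend on the formula,
and draw the colors $\beta(x)$ for $x\in L_m$ independently and
uniformly. The proof of Lemma~\ref{lem-upper} remains valid, except
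that now Lemma~\ref{lem-sum} bounds the expected initial potential by
$(k/(d(k-1)))^{|L_m|}$. Hence for some $\beta$, the success
probability is at most $T^{O(1)}(k/(d(k-1)))^n$ under every rule.\\

We return to unweighted graphs and a uniform start. Call $G$ {\em
  optimal for $k$} if $\sigma=k/(d(k-1))$.

\begin{corollary}
  \label{cor-graphs}
  Let $d\geq3$. Every strongly connected vertex-transitive graph,
  directed or not, is optimal for all $k$. For a connected simple
  undirected graph $G$, the following holds.
  \begin{enumerate}
  \item[(i)] If $G$ is walk-regular, it is optimal for all $k$.
  \item[(ii)] If $G$ is regular but not walk-regular, it is optimal
    for at most $d-2$ values of $k$.
  \item[(iii)] If $G$ is not regular, it is optimal for no $k$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  We have $\lambda<1$ by Lemma~\ref{lem-nondegenerate}. If $G$ is
  vertex-transitive or walk-regular, then $P$ is doubly stochastic and
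  every $P^t$ has a constant diagonal, so Theorem~\ref{thm-optimal}
  gives equality. The stationary distribution of a connected
  undirected graph is proportional to the degrees. Thus $P$ is doubly
  stochastic only if $G$ is regular, which proves (iii).

  In case (ii), there are colors $b,b'$ for which
  $R_z(b,b)-R_z(b',b')$ does not vanish identically. By Cramer's rule,
  this difference equals $(1-z)q(z)/\det(I-zP)$, where $q$ is a nonzero
  polynomial of degree at most $d-1$ with $q(0)=0$. Every $k$ for
  which $G$ is optimal yields a root $\lambda\in(0,1)$ of $q$. The
  root determines $k$, because $R_\lambda(b,b)=(k-1)/k$. There are at
  most $d-2$ such roots. \qed
\end{proof}

We give two examples. Encoding each of $d=2^\ell\geq4$ colors by
$\ell$ bits and running the boolean walk amounts to using the
$\ell$-dimensional cube as $G$. For $(d,k)=(4,3)$, Sch\"oning's bound
for the encoded formula has base $25/9$. The corollary shows that the
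true base is $8/3$, so the encoding costs nothing.

Next, let $G$ be the star with $d-1$ leaves. Both minima in
(\ref{eq-sigma}) are attained at a leaf $b$, and
$$
f_b(z)=\frac{z}{d-1-(d-2)z^2}\ ,\qquad
\sigma=\frac{1+(1+(d-2)\lambda)f_b(\lambda)}{d}\ .
$$
For $d=k=3$ we obtain $\lambda=(\sqrt{10}-2)/3$ and
$1/\sigma=2\sqrt{10}-4\approx2.325$. The other entries for the star in
the introduction are computed in the same way.

\section{Walks with Memory}
\label{sec-table}

We now drop the Markov chain and, following the resampling tables of
Moser and Tardos~\cite{MoserTardos10}, fix all colors in advance. A
{\em table} contains, for each variable $x$ and each $t\geq0$, a color
$\omega_x(t)\in[d]$ and a weight $\mu_x(t)\in[1,T]$. A {\em table walk}
of length $T$ draws its table from an arbitrary distribution, which
may depend on $n$, $d$, $k$ and $T$, but not on the formula. Each
variable has a pointer into its row, initially $0$, which determines
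its current color and weight. In each step, the selection rule chooses
a violated constraint. One variable of this constraint is picked, with
probability proportional to its current weight, and its pointer
advances by one. The rule sees the pointers and the entries up to the
pointers, but no later entries.

This model includes $\walk$. It also includes walks that avoid recent
colors, use a different graph for each variable, or prefer variables
that have rarely been picked.

\subsection{Layers, Again}

The argument of Section~\ref{sec-exact} no longer applies. The
variables in the small layers are picked very often, and a table may
treat such variables differently from the rest. So we let the
selection rule maintain the layers itself and keep replacing their
variables. For $\beta\in[d]^n$, let $F_\beta$ consist of all
constraints with at most $k$ literals that $\beta$ satisfies. Its only
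solution is $\beta$, which the rule can read off the unit constraints.

Fix $0<\varepsilon\leq1$ and $T\geq2$, and define
$$
\kappa:=\frac{k+\varepsilon}{k-1}\ ,\qquad
m:=\left\lceil\log_{1+\varepsilon}(kT^2)\right\rceil\ ,\qquad
w_i:=(k-1)T(1+\varepsilon)^{i-m-1}\ .
$$
Note that $w_1\leq1/T$. To a variable of weight $\mu$ in layer $i$ we
assign the numbers
$$
z:=\frac{\mu}{\mu+w_i}\ ,\qquad p:=\min\{1,\ \kappa(1-z)\}\ .
$$
We have $p=1$ exactly if $(\kappa-1)w_i\geq\mu$. As
$(\kappa-1)w_m=T$, this always holds in layer $m$. Moreover,
\begin{equation}
\frac1z=1+\frac{w_i}{\mu}\ ,\qquad\text{and if $p<1$, then}\quad
\frac{1-p}{z}=1-\frac{w_{i+1}}{(k-1)\mu}\ .
\label{eq-factors}
\end{equation}

The rule keeps layers $L_1,\dots,L_m$ with $k-1$ slots each. A
variable is first {\em fresh}, then {\em active} while it occupies a
slot, and finally {\em retired}. An active variable may carry a {\em
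  mark}, which it loses whenever the walk picks it. Initially all
variables are fresh and unmarked. At the start and after every step,
the rule performs the following operations, in some fixed order, until
neither applies.
\begin{description}
\item[Fill.] If a slot is empty, put the first fresh variable into it.
  If no fresh variable is left, {\em give up}, and select arbitrarily
  for the rest of the run.
\item[Toss.] If an active variable is correct and unmarked, retire it
  with probability $p$, which empties its slot. Otherwise, mark it.
\end{description}
Suppose the rule has not given up. Then all layers are full, all
correct active variables are marked, and all variables in $L_m$ are
wrong. The rule takes the smallest $i$ such that $L_i$ contains a
wrong variable $x$. With $L_0:=\emptyset$, it selects
$$
(x\neq\alpha(x))\ \vee\bigvee_{y\in L_{i-1}}(y\neq\alpha(y))\ .
$$
This constraint is violated, and it belongs to $F_\beta$ because $x$
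is wrong. Since $L_m$ contains wrong variables until the rule gives
up, the walk can succeed only if the rule gives up, at the latest
after step $T$.

\subsection{The Value of a Variable}

\begin{lemma}
  \label{lem-table}
  Fix a table, let $\beta\in[d]^n$ be uniformly random, and put
  $\delta:=\varepsilon/(d(k-1))$. On $F_\beta$, the rule gives up
  within $T$ steps with probability at most
  $e\,(\kappa/d+\delta)^n\,\delta^{-(k-1)m}$.
\end{lemma}
\begin{proof}
  Until the rule gives up, the run does not depend on $\beta(x)$ for
  any fresh variable $x$. So we may draw $\beta(x)$ at the moment when
  $x$ is put into a slot.

  An active variable $x$ never changes its layer. Write $z(t)$ and
  $p(t)$ for the numbers that belong to this layer and to the weight
  $\mu_x(t)$. Let $\chi(t)$ be $1$ if $\omega_x(t)=\beta(x)$ and $0$
  otherwise, and define
  $$
  g(t):=\delta+\sum_{s\geq t}\chi(s)\,p(s)\prod_{t\leq r<s}z(r)\ .
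  $$
  Because $p(s)\leq\kappa(1-z(s))$, a telescoping sum gives
  \begin{equation}
  \sum_{s\geq t}p(s)\prod_{t\leq r<s}z(r)\leq\kappa\ .
  \label{eq-telescope}
  \end{equation}
  From $g(t)-\delta=\chi(t)p(t)+z(t)(g(t+1)-\delta)$ we obtain
  \begin{equation}
  g(t)-\chi(t)p(t)\geq\delta\qquad\text{and}\qquad
  g(t+1)\leq\frac{g(t)-\chi(t)p(t)}{z(t)}\ .
  \label{eq-g}
  \end{equation}
  Define the {\em value} of a variable with pointer $t$ as
  $$
  \begin{cases}
    \kappa/d+\delta & \text{if it is fresh,}\\
    g(t) & \text{if it is active and unmarked,}\\
    (g(t)-p(t))/(1-p(t)) & \text{if it is active and marked,}\\
    1 & \text{if it is retired.}
  \end{cases}
  $$
  A marked variable is correct and has $p(t)<1$. So by~(\ref{eq-g}),
  every active variable has value at least $\delta$. Let $\Phi$ be the
  product of all values. We check how $\Phi$ changes, conditioned on
  the past.

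  {\em Fill.} The new variable has pointer $0$, and each $\chi(s)$ has
  expectation $1/d$. By~(\ref{eq-telescope}), its expected value is at
  most $\kappa/d+\delta$, in whichever layer it is placed. So $\Phi$
  does not increase in expectation.

  {\em Toss.} If $p<1$, the expected new value is
  $p+(1-p)\frac{g-p}{1-p}=g$. If $p=1$, the new value is $1$, and
  $1\leq g$ by~(\ref{eq-g}). Again $\Phi$ does not increase in
  expectation.

  {\em A step of the walk.} Let $x\in L_i$ be the wrong variable of
  the selected constraint, and write $\mu_x,\mu_y$ for current
  weights. By~(\ref{eq-g}), picking $x$ multiplies its value by at
  most $1/z$, and picking a marked variable $y\in L_{i-1}$ multiplies
  its value by at most $(1-p)/z$, each with its own $z$ and $p$. For
  $i\geq2$, (\ref{eq-factors}) shows that the expected factor is at
  most
  $$
  \frac{\mu_x\left(1+\frac{w_i}{\mu_x}\right)
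    +\sum_{y\in L_{i-1}}\mu_y\left(1-\frac{w_i}{(k-1)\mu_y}\right)}
  {\mu_x+\sum_{y\in L_{i-1}}\mu_y}=1\ .
  $$
  For $i=1$, it is at most $1+w_1\leq1+1/T$.

  Thus $\Phi$, divided by $1+1/T$ once for each step taken, is a
  nonnegative supermartingale. It starts at $(\kappa/d+\delta)^n$, and
  $T$ steps involve a bounded number of operations. When the rule
  gives up, no variable is fresh and at most $(k-1)m$ are active, so
  $\Phi\geq\delta^{(k-1)m}$. Optional stopping completes the proof.
  \qed
\end{proof}

The lemma holds for each table separately. So we may average over the
table and then fix a $\beta$ that is at most as likely to be found as
a random one. We have
$$
\left(\frac\kappa d+\delta\right)^n
=\left(\frac{k+2\varepsilon}{d(k-1)}\right)^n
\leq\left(\frac{k}{d(k-1)}\right)^ne^{\varepsilon n}\ ,
$$
and $m=O(\varepsilon^{-1}\log T)$. This proves the next theorem.

\begin{theorem}
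  \label{thm-table}
  For every table walk of length $T\geq2$ on $n$ variables and every
  $0<\varepsilon\leq1$, there are a uniquely satisfiable $(d,k)$-CSP
  formula and a selection rule for which the success probability is at
  most
  $$
  \left(\frac{k}{d(k-1)}\right)^n
  \exp\left(\varepsilon n+
    O\!\left(\frac{\log(2/\varepsilon)}{\varepsilon}\log T\right)\right)\ .
  $$
  The hidden constant depends only on $d$ and $k$.
\end{theorem}

For $T=\poly(n)$, the choice $\varepsilon=\ln n/\sqrt n$ makes the
second factor $2^{O(\sqrt n\log n)}$. For $T=2^{o(n)}$, it is
$2^{o(n)}$ if $\varepsilon$ tends to $0$ slowly enough.

\section{Optimality of the Directed Cycle Among All Graphs}
\label{sec-det}

Let $G$ be any directed graph on $[d]$, let $d_G(c,c')$ be the length
of a shortest path from $c$ to $c'$, and let $s\leq d-1$ be the
largest finite distance in $G$. The ball $B_r(\alpha)$ consists of all
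$\beta$ with $\sum_xd_G(\alpha(x),\beta(x))\leq r$. We recall the
procedure $\gsb(F,\alpha,r)$ from~\cite{Scheder10}. It stops if
$\alpha$ satisfies $F$ or if $r=0$. Otherwise it takes any violated
constraint. For each variable $x$ of this constraint and each
out-neighbor $c'$ of $\alpha(x)$, it calls itself with
$\alpha[x:=c']$ and radius $r-1$, until a solution is found. The full
algorithm runs this procedure on a family of balls that covers
$[d]^n$.

Scheder's lower bound estimates the volume of a ball and the cost of
searching it separately, and uses vertex-transitivity for both. We
compare the two quantities directly. Let $n\geq k$, and let $F^*$ be
the unsatisfiable formula that consists of all constraints with
exactly $k$ literals. Let $N(\alpha,r)\geq1$ be the largest number of
calls in an execution of $\gsb(F^*,\alpha,r)$, over all choices of
violated constraints. Every set $X$ of $k$ variables carries a
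violated constraint, so for $r\geq1$,
\begin{equation}
N(\alpha,r)\geq\sum_{x\in X}\ \sum_{c':\,(\alpha(x),c')\in E(G)}
N(\alpha[x:=c'],r-1)\ .
\label{eq-calls}
\end{equation}
For $t\in\{0,\dots,s\}^n$, let $|t|:=\sum_xt_x$, and let $S(\alpha,t)$
be the set of all $\beta$ with $d_G(\alpha(x),\beta(x))=t_x$ for every
$x$. Put $K:=(dk^{d-1})^{k-1}$.

\begin{lemma}
  \label{lem-det}
  If $|t|\leq r$, then $k^{|t|}\,|S(\alpha,t)|\leq K\cdot N(\alpha,r)$.
\end{lemma}
\begin{proof}
  We use induction on $|t|$. If $t$ has fewer than $k$ positive
  entries, then $|t|\leq(k-1)(d-1)$ and $|S(\alpha,t)|\leq d^{k-1}$,
  so the left side is at most $K$. Otherwise let $X$ be a set of $k$
  variables with $t_x>0$. Fix $x\in X$, and let $t'$ arise from $t$ by
  lowering $t_x$ by one. For $\beta\in S(\alpha,t)$, the first edge
  $(\alpha(x),c')$ of a shortest path from $\alpha(x)$ to $\beta(x)$
  satisfies $\beta\in S(\alpha[x:=c'],t')$. So these sets cover
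  $S(\alpha,t)$. By induction, the inner sum in~(\ref{eq-calls}) is at
  least $k^{|t|-1}|S(\alpha,t)|/K$. Now add up over the $k$ variables
  of $X$. \qed
\end{proof}

The ball $B_r(\alpha)$ is the union of the sets $S(\alpha,t)$ with
$|t|\leq r$. Therefore
$$
|B_r(\alpha)|\leq K\cdot N(\alpha,r)\sum_tk^{-|t|}
=K\cdot N(\alpha,r)\left(1+k^{-1}+\dots+k^{-s}\right)^n\ .
$$
Summing over the balls of a covering gives our last result.

\begin{theorem}
  \label{thm-det}
  Let $G$ be any directed graph on $[d]$, let $n\geq k$, and let the
  balls $B_{r_j}(\alpha_j)$, of arbitrary radii, cover $[d]^n$. For a
  worst-case choice of violated constraints, searching these balls
  with $\gsb$ on $F^*$ takes at least
  $$
  \frac1K\left(\frac{d}{1+k^{-1}+\dots+k^{-s}}\right)^n\ \geq\
  \frac1K\left(\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}\right)^n
  $$
  calls, where $K$ depends only on $d$ and $k$.
\end{theorem}

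Up to a polynomial factor, the right side is the running time that
Scheder obtains with the directed cycle. Graphs with $s<d-1$ are
exponentially worse.

\section{Conclusion and Open Problems}

A graph on the colors plays different roles in the two algorithms. In
the deterministic search it can help, and the directed cycle helps as
much as any graph. In a random walk of subexponential length it cannot
improve the base, and many graphs tie with $K_d$.

Theorem~\ref{thm-exact} holds for every selection rule, whereas
Theorems~\ref{thm-table} and~\ref{thm-det} are proved only for a
worst-case rule. The combination that our methods do not reach is
therefore the following.

\begin{quotation}
  \em What is the best base that a table walk of polynomial length can
  achieve if the designer of the table also chooses a polynomial-time
  selection rule?
\end{quotation}

We also do not know whether a table can really gain a superpolynomial
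factor against a worst-case rule, which Theorem~\ref{thm-table} leaves
room for. Finally, the factor $T^{K_2}$ in Theorem~\ref{thm-exact} is
no longer negligible when $T$ is exponential in $n$. Determining the
exact base for such long walks will require different formulas or a
finer analysis.

\end{document}
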